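# The Exact Limits of Variance Reduction by Expected Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much variance can be removed from a policy gradient estimate by integrating an exact critic over actions, as *expected policy gradients* (EPG) do. We first show that the published guarantee for EPG is false: for every positive discount factor, there is a two-state problem on which the ordinary stochastic policy gradient has zero variance and EPG does not. We then solve the worst-case problem exactly. Suppose rewards lie in $[0,1]$ and the Fisher information is at most the identity, and let $\Lambda=\sum_k\gamma^k\sqrt{k+1}$. For general policies, the minimax variance is $\Lambda^2/4$, and EPG attains it. For Gaussian policies, it is $\Lambda^2/(2\pi)$. EPG misses this value, and we attain it with a new estimator built from an explicit Bellman function. Both results hold in every parameter dimension and give the exact minimax error for every number of trajectories. Finally, we reduce the largest possible size of an unbiased estimate from order $(1-\gamma)^{-2}$, for EPG, to the optimal order $(1-\gamma)^{-3/2}$.

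## 1. Introduction

A policy gradient method improves a policy using gradient estimates computed from sampled trajectories. The noisier these estimates are, the more trajectories it needs. *Stochastic policy gradients* (SPG) evaluate a critic at the sampled action (Sutton et al., 2000). *Expected policy gradients* (EPG), due to Ciosek and Whiteson (2020), integrate the critic over all actions at each visited state.

The main theoretical argument for EPG is a lemma stating that this integration strictly reduces the variance of the estimate from a whole trajectory. Since the integral is exact, it may also seem that no further use of the critic could help. However, an action also determines which integrals are evaluated later, so it continues to contribute noise.

This article asks how well *any* estimator can do when it has the resources of an ideal EPG, namely an exact critic and exact integration. We make three contributions.

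First, we refute the variance lemma (Section 3.1) and replace it with a worst-case guarantee. Over all policies with bounded Fisher information, EPG is exactly minimax optimal (Section 3.2).

Second, we find the exact minimax variance for Gaussian policies, the main application of EPG. It is smaller by the factor $2/\pi$, and EPG does not attain it. Our main technical result is an estimator that does, for arbitrary unknown stochastic dynamics (Section 4).

Third, although the worst-case variance of EPG can be improved by at most $\pi/2$, we show that its range can be improved by the square root of the horizon without introducing bias (Section 5). Section 6 relates these results to earlier work.

## 2. Background

We consider Markov decision processes (MDPs) with standard Borel state and action spaces and rewards $r_t\in[0,1]$. The return is $J=\mathbb E\sum_{k\ge0}c_kr_k$ for known weights $c_k\ge0$, not all zero. The two main cases are *discounting*, where $c_k=\gamma^k$, and a *terminal reward* after $T$ steps, where $c_{T-1}=1$ and the other weights vanish. Define

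$$
C_t=\sum_{k\ge t}c_k,\qquad \Lambda=\sum_k c_k\sqrt{k+1},\qquad D=\sum_k(k+1)c_k=\sum_tC_t,
$$

and assume $D<\infty$.

The policy is $\pi_\theta$, with $\theta\in\mathbb R^d$ fixed. A bare $\pi$ denotes the constant. We write $\mathbb E_a$ and $\mathbb V_a$ for the mean and variance over $a\sim\pi_\theta(\cdot\mid s)$, and $\psi(a,s)=\nabla_\theta\log\pi_\theta(a\mid s)$ for the score.

A *problem* is an MDP together with a policy. The *general class* contains all problems such that, at every state,

$$
\mathbb E_a\psi=0,\qquad \mathbb E_a\psi\psi^\top\preceq \mathrm{Id}.
$$

Any other uniform bound on the Fisher information reduces to this one by rescaling $\theta$. The *Gaussian class* is the subclass with $\pi_\theta(\cdot\mid s)=\mathcal N(\mu_\theta(s),\Sigma_s)$, where $\Sigma_s$ is held fixed under differentiation. In that class, the score at each state is a centered Gaussian vector. In both classes, Cauchy–Schwarz gives

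$$
|\mathbb E_a[\psi q]|^2\le\mathbb V_a[q]\quad\text{for every bounded function }q\text{ of the action.}\tag{1}
$$

The *exact critic* is $Q_t(a,s)=\mathbb E[\sum_{k\ge t}c_kr_k\mid s_t=s,a_t=a]\in[0,C_t]$, and $V_t(s)=\mathbb E_aQ_t(a,s)$. Under discounting, these are $\gamma^t$ times the usual value functions. With $\psi_t=\psi(a_t,s_t)$ and $I_t(s)=\mathbb E_a[\psi(a,s)Q_t(a,s)]$, the policy gradient is

$$
g=\sum_kc_k\,\mathbb E\Big[r_k\sum_{t\le k}\psi_t\Big]=\mathbb E\sum_tI_t(s_t).\tag{2}
$$

It equals $\nabla_\theta J$ under the usual regularity conditions, and we take (2) as its definition. By (1), $\sum_t|I_t(s_t)|\le D/2$. The two standard estimators are

$$
\hat g_{\rm SPG}=\sum_t\psi_t\,\big(Q_t(a_t,s_t)-V_t(s_t)\big),\qquad \hat g_{\rm EPG}=\sum_tI_t(s_t).
$$

In general, an *estimator* is any measurable, possibly randomized rule that receives independent on-policy trajectories, the weights, the policy and the entire exact critic. Its computation is unrestricted. It is *unbiased* on a class if its mean is $g$ on every problem in that class. The variance of a vector means the trace of its covariance.

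## 3. Limits of Variance Reduction

We first show that EPG has no guaranteed advantage on an individual problem. We then turn to the worst case.

### 3.1 EPG Can Increase Variance

The lemma of Ciosek and Whiteson (2020, Section 3.2) states that EPG has strictly smaller variance than SPG, for any baseline, provided that the score times the critic has nonzero variance at every state.

**Proposition 1 (Counterexamples).** *Let $c_k=\gamma^k$ with $0<\gamma<1$. There are ergodic two-state problems satisfying this proviso such that:*

1. *with a softmax policy on two actions, SPG has zero variance and EPG has positive variance;*
2. *with a Gaussian policy, the ratio of the variance of SPG to that of EPG is arbitrarily small.*

**Proof.** In both cases the states are $\pm1$ and $s_0=1$.

For the first claim, the actions are to stay or to switch, and the policy stays with probability $\omega=e^\theta/(1+e^\theta)$. The two scores are $1-\omega$ and $-\omega$. Choose $\theta$ so that

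$$
\frac{(1-\omega)^2}{1-\gamma}=\frac{\omega^2}{1+\gamma}=:\kappa .
$$

Then $s_t\psi_t^2=\kappa(s_t-\gamma s_{t+1})$. Let the reward be $(1+s\psi)/2$, with $\psi$ frozen at this $\theta$. The mean reward is $1/2$ in both states, so $Q_t-V_t=\gamma^t(r_t-1/2)$. Hence

$$
\hat g_{\rm SPG}=\frac\kappa2\sum_t\gamma^t(s_t-\gamma s_{t+1})=\frac\kappa2,\qquad 
\hat g_{\rm EPG}=\frac{\omega(1-\omega)}2\sum_t\gamma^ts_t .
$$

The second sum is not constant, since its conditional mean given $s_1$ depends on $s_1$.

For the second claim, use $\mathcal N(\theta,1)$ at $\theta=0$. Let the next state be $s'=s$ if $|a|$ is below its median and $s'=-s$ otherwise. Let the reward be

$$
\tfrac12+\frac{\varepsilon(s-\gamma s')}{4a}\,\mathbf 1\{|a|>\varepsilon\}\in[0,1].
$$

Its second term is odd in $a$, so the mean reward is again $1/2$. As $\varepsilon\to0$, bounded convergence gives

$$
\tfrac4\varepsilon\,\hat g_{\rm SPG}=\sum_t\gamma^t(s_t-\gamma s_{t+1})\mathbf 1\{|a_t|>\varepsilon\}\to1,\qquad 
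\tfrac4\varepsilon\,\hat g_{\rm EPG}\to\sum_t\gamma^ts_t
$$

in $L^2$. The last sum has variance $\gamma^2/(1-\gamma^2)$.

In both examples the critic is positive and the score takes both signs, so the proviso holds. ∎

The published proof applies a second-moment Bellman equation that treats the summand at time $t$ as independent of $s_{t+1}$ given $s_t$. Both depend on $a_t$. In our examples, the omitted covariance cancels the noise in the sequence of states.

### 3.2 The Minimax Theorem

**Theorem 2 (Minimax Policy Gradient Estimation).** *Let $\Gamma=\Lambda/2$ for the general class and $\Gamma=\Lambda/\sqrt{2\pi}$ for the Gaussian class. For either class and every $d\ge1$:*

1. *the least worst-case variance of an unbiased estimator from one trajectory is $\Gamma^2$;*
2. *for every $n\ge1$, the least worst-case mean squared error of any estimator from $n$ trajectories is $\Gamma^2/(1+\sqrt n)^2$.*

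*The lower bounds hold even if the estimator is also given the transition kernel and the reward distributions.*

For a terminal reward, the two variances are $T/4$ and $T/(2\pi)$. As $\gamma\to1$, they are asymptotic to $\frac{\pi}{16}(1-\gamma)^{-3}$ and $\frac18(1-\gamma)^{-3}$.

**Proof of the lower bounds.** Only one coordinate of $\theta$ is used, and $\theta=0$. A state is a triple $(\sigma,t,m)$, consisting of a sign that never changes, the time and a position. The initial state is $(\sigma,0,0)$, with $\sigma=1$ having unknown probability $\omega$. An action moves $m$ to $m'$ and earns the reward $\mathbf 1\{\sigma m'>0\}$.

- In the Gaussian class, let $a\sim\mathcal N(\theta,1)$ and $m'=m+a$. Then $m_t\sim\mathcal N(0,t)$.
- In the general class, let $m\in\{\pm\sqrt t\}$, $a\in\{\pm1\}$ and $m'=a\sqrt{t+1}$. Use the softmax policy
$$\pi_\theta(a\mid s)\propto\big(1+am/\sqrt{t+1}\big)e^{\theta a\sqrt{t+1}}.$$
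Then $\mathbb E_am'=m$ and $\mathbb V_a[m']=1$.

In both cases the score is $m'-m$, so $\sum_{t\le k}\psi_t=m_{k+1}$. By (2), the gradient conditional on $\sigma$ is

$$
\sigma\sum_kc_k\,\mathbb E\max(m_{k+1},0)=\sigma\Gamma .
$$

Thus $g=(2\omega-1)\Gamma$. The policy, critic, kernel and rewards do not depend on $\omega$.

An estimator that is unbiased at $\omega=0$ and $\omega=1$ has conditional mean $\sigma\Gamma$ given $\sigma$. Its variance at $\omega=1/2$ is therefore at least $\Gamma^2$.

For the second bound, we use the binomial argument of Hodges and Lehmann (1950). The number $N$ of trajectories with $\sigma=1$ is sufficient for $\omega$. Under the prior $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$, the posterior mean is $(N+\sqrt n/2)/(n+\sqrt n)$. Its mean squared error is $1/(4(1+\sqrt n)^2)$ for every $\omega$. The Bayes risk for $g$ is hence $\Gamma^2/(1+\sqrt n)^2$. ∎

The construction can be made ergodic by restarting with a fresh fair sign with probability $\varepsilon$ per step. The conditional gradients tend to $\pm\Gamma$ as $\varepsilon\to0$, so the bounds are unchanged.

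For the upper bounds, it suffices to find an unbiased estimator with

$$
\mathbb E|\hat g|^2\le\Gamma^2.\tag{3}
$$

This gives the first claim. For the second, multiply the average of $n$ copies by $\sqrt n/(1+\sqrt n)$. The variance and squared bias of the result add up to

$$
\frac{\mathbb E|\hat g|^2-|g|^2}{(1+\sqrt n)^2}+\frac{|g|^2}{(1+\sqrt n)^2}\le\frac{\Gamma^2}{(1+\sqrt n)^2}.
$$

The next lemma proves (3) for the general class. Theorem 8 proves it for the Gaussian class.

**Lemma 3 (EPG Is Minimax for General Policies).** *On the general class, $\mathbb E|\hat g_{\rm EPG}|^2\le\Lambda^2/4$.*

**Proof.** For $t\le k$, let $q_{t,k}(a)=\mathbb E[r_k\mid s_t,a_t=a]$. Then $\hat g_{\rm EPG}=\sum_kc_kZ_k$, where $Z_k=\sum_{t\le k}\mathbb E_a[\psi q_{t,k}]$. By Cauchy–Schwarz and (1),

$$
\mathbb E|Z_k|^2\le(k+1)\sum_{t\le k}\mathbb E\,\mathbb V_a[q_{t,k}]\le(k+1)\,\mathbb V[r_k]\le\frac{k+1}4 .
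$$

The middle step holds because the variables $q_{t,k}(a_t)-\mathbb E_aq_{t,k}$ are among the orthogonal increments of the Doob martingale of $r_k$. Minkowski's inequality completes the proof. ∎

For comparison, the REINFORCE estimator $\sum_kc_k(r_k-\frac12)\sum_{t\le k}\psi_t$ has second moment at most $d\Lambda^2/4$, again by Minkowski's inequality. For a single parameter, it is therefore also minimax on the general class, although it uses no critic.

## 4. The Optimal Estimator for Gaussian Policies

Throughout this section, $G=\Lambda/\sqrt{2\pi}$. On the Gaussian problem of Section 3.2, an unbiased estimator with worst-case variance $G^2$ must output $\sigma G$ almost surely. It has to remove all the action noise there without exceeding $G^2$ on any other problem.

### 4.1 The Excess Variance of EPG

**Lemma 4 (EPG Is Not Minimax for Gaussian Policies).** *If $c_k>0$ for some $k\ge1$, the worst-case variance of EPG on the Gaussian class exceeds $G^2$. For a terminal reward, the ratio is at least $\pi-2-o(1)$ as $T\to\infty$.*

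**Proof.** Take the Gaussian problem of Section 3.2 with $\omega=1/2$, so that $g=0$. Let $\varphi_j$ be the density of $\mathcal N(0,j)$. Gaussian integration by parts gives $I_t(s_t)=\sigma\sum_{k\ge t}c_k\varphi_{k+1-t}(m_t)$.

The expectation of $\varphi_{j+1-t}(m_t)\varphi_{k+1-t'}(m_{t'})$ is the density at the origin of a centered Gaussian pair with variances $j+1$ and $k+1$ and covariance $\min(t,t')$. Therefore

$$
\mathbb V[\hat g_{\rm EPG}]=\frac1{2\pi}\sum_{j,k}c_jc_k\sum_{t\le j}\sum_{t'\le k}\big((j+1)(k+1)-\min(t,t')^2\big)^{-1/2}.
$$

Deleting $\min(t,t')^2$ strictly decreases this expression and leaves $G^2$. For a terminal reward, the ratio to $G^2$ is a lower Riemann sum converging to $2\int_0^1(1-x)(1-x^2)^{-1/2}dx=\pi-2$. ∎

### 4.2 A Bellman Function

Since $|z|^2=\max_y\{2\langle y,z\rangle-|y|^2\}$, we control the second moment with a potential that depends on the critic's value $v$ and a dual variable $y$. Its decrease at each step must pay for the term $I_t$. It must also be jointly concave in $(v,y)$, which is what allows us to handle unknown transitions.

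For $v\in(0,1)$, let $x(v)$ be the standard normal quantile, and set

$$
i(v)=e^{-x(v)^2/2},\qquad i(0)=i(1)=0 .
$$

This is the Gaussian isoperimetric profile, scaled to have maximum one. The function $2|u|\,i(v)-u^2$ pays for $I_t$ exactly, but it is not concave. We repair it without raising its maximum by defining

$$
f(v,u)=\begin{cases}
i-(1-i)u^2-\tfrac14\,i(1-i)(1-u^2)^2,&|u|\le1,\\[2pt]
2|u|\,i-u^2,&|u|\ge1,
\end{cases}\qquad i=i(v).\tag{4}
$$

**Lemma 5 (Properties of the Bellman Function).** *The function $f$ is continuous and jointly concave on $[0,1]\times\mathbb R$. It satisfies $-u^2\le f\le1$ and $|f_u|\le2|u|$. For $0<v<1$, we have $f-\frac u2f_u\ge0$ and*

$$
\big(f-\tfrac u2f_u\big)(-f_{vv})\ge4\pi u^2.\tag{5}
$$

The proof is in the Appendix. For $y\in\mathbb R^d$ and $\tau>0$, put

$$
B_\tau(v,y)=\tau f\big(v,|y|/\sqrt\tau\big),\qquad B_0(v,y)=-|y|^2 .
$$

Since $f$ is even and concave in $u$, it is nonincreasing in $|u|$. Hence $B_\tau$ is jointly concave. It is also continuously differentiable in $y$, with $|\nabla_yB_\tau|\le2|y|$.

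**Lemma 6 (One Gaussian Step).** *Let $\xi$ be standard normal and let $q$ be a $[0,1]$-valued random variable on the same space. For $\tau\ge0$, $h>0$ and $y\in\mathbb R^d$,*

$$
\mathbb EB_\tau(q,y)+2\sqrt{2\pi h}\,|y|\,|\mathbb E[\xi q]|\le B_{\tau+h}(\mathbb Eq,y).
$$

**Proof.** Fix $y$. By (4),

$$
B_\tau(v,y)=-|y|^2+b_1(\tau)i(v)+b_2(\tau)i(v)^2,
$$

where $b_1,b_2$ are $C^1$ on $(0,\infty)$ and vanish as $\tau\to0$. So $B$ is continuous on $[0,\infty)\times[0,1]$ and is $C^{1,2}$ in the interior. By continuity, we may assume $\tau>0$ and $\varepsilon\le q\le1-\varepsilon$. By concavity, we may replace $q$ with $\mathbb E[q\mid\xi]$.

Write $\xi=W_h/\sqrt h$ for a Brownian motion $W$, and represent the martingale of $q$ as $X_t=\mathbb Eq+\int_0^t\nu\,dW$. Since $\partial_\tau B=f-\frac u2f_u$, Lemma 5 gives

$$
\partial_\tau B\ge0,\qquad \partial_{vv}B\le0,\qquad -\partial_\tau B\,\partial_{vv}B\ge4\pi|y|^2 .
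$$

By Itô's formula and the AM–GM inequality, the drift of $B_{\tau+h-t}(X_t,y)$ is

$$
-\partial_\tau B+\tfrac12\nu_t^2\,\partial_{vv}B\le-2\sqrt{2\pi}\,|y|\,|\nu_t| .
$$

The stochastic integral has mean zero because $X$ stays in $[\varepsilon,1-\varepsilon]$. Integrate over $[0,h]$ and use $\mathbb E\int_0^h\nu_t\,dt=\mathbb E[W_hq]=\sqrt h\,\mathbb E[\xi q]$. ∎

We now combine one copy of $B$ for each reward. Let

$$
\alpha_k=\frac{c_k\sqrt{k+1}}\Lambda,\qquad \tau_{k,t}=\max\Big(1-\frac t{k+1},\,0\Big),
$$

so that $\sum_k\alpha_k=1$. The critic does not say how its value is divided among future rewards, so we maximize over all divisions. For $v\in[0,C_t]$, define

$$
P_t(v,y)=\max\Big\{\sum_{k\ge0}\alpha_kB_{\tau_{k,t}}(v_k,y)\ :\ v_k\in[0,1],\ \sum_{k\ge t}c_kv_k=v\Big\}.
$$

Define $P_t^+$ by the same formula and the same constraint, with $\tau_{k,t+1}$ in place of $\tau_{k,t}$. These functions depend only on the weights.

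**Lemma 7 (Potentials).**

1. *Both $P_t$ and $P_t^+$ are continuous, jointly concave and differentiable in $y$, with gradient of norm at most $2|y|$. Their values lie in $[-|y|^2,1]$ and are at most $2|y|-|y|^2$ when $|y|\ge1$.*
2. *For $r\in[0,1]$ and $v\in[0,C_{t+1}]$, we have $P_{t+1}(v,y)\le P_t^+(c_tr+v,y)$.*
3. *At every state of a problem in the Gaussian class,*
$$
\tfrac2G\langle y,I_t(s)\rangle+\mathbb E_aP_t^+(Q_t(a,s),y)\le P_t(V_t(s),y).
$$

**Proof.** For the first claim, the objective and the constraint are continuous on the compact space $[0,1]^{\mathbb N}$. The maximum is therefore attained and is upper semicontinuous in $v$. Mixing feasible sequences shows joint concavity. A concave, upper semicontinuous function on an interval is continuous. The bounds on the values, and a local Lipschitz bound in $y$ that is uniform in $v$, are inherited from $B$. This also gives joint continuity.

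Freezing a maximizing sequence at a point $y$ gives a differentiable function that touches the maximum from below. A concave function touched in this way is differentiable at that point, with the same gradient.

For the second claim, take a maximizing sequence for $P_{t+1}(v,y)$ and set $v_t=r$. Since $\tau_{t,t+1}=0$, the objective does not change. The sequence is now feasible for $P_t^+(c_tr+v,y)$.

For the third claim, continuity and uniform approximation allow us to assume that $Q_t(\cdot,s)$ takes finitely many values. For each value, choose a maximizing sequence in $P_t^+$. This gives functions $q_k(a)\in[0,1]$ with $\sum_{k\ge t}c_kq_k=Q_t(\cdot,s)$.

We can write $\langle y,\psi\rangle=\kappa|y|\xi$, where $\kappa\in[0,1]$ and $\xi$ is standard normal. If this variable vanishes, take $\xi$ independent of $a$. For $k\ge t$, apply Lemma 6 with $h=1/(k+1)$. Since $\alpha_k\sqrt{2\pi h}=c_k/G$, we obtain

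$$
\alpha_k\mathbb E_aB_{\tau_{k,t+1}}(q_k,y)+\frac{2c_k}G\langle y,\mathbb E_a[\psi q_k]\rangle\le\alpha_kB_{\tau_{k,t}}(\mathbb E_aq_k,y).
$$

For $k<t$, the terms of both potentials equal $-\alpha_k|y|^2$. Sum over $k$ and note that $(\mathbb E_aq_k)_k$ is feasible for $P_t(V_t(s),y)$. ∎

### 4.3 Hedged Expected Policy Gradients

Algorithm 1 keeps a running estimate $z_t$, measured in units of $G$.

> **Algorithm 1: Hedged EPG**
>
> Set $z_0=0$. For $t=0,1,\dots$:
>
> 1. Observe $s_t$. Let $y_t$ be the maximizer of least norm of
> $$O_t(y)=2\langle y,\,z_t+I_t(s_t)/G\rangle+\mathbb E_aP_t^+(Q_t(a,s_t),y).$$
> 2. Sample and execute $a_t\sim\pi_\theta(\cdot\mid s_t)$.
> 3. Set $z_{t+1}=-\tfrac12\nabla_yP_t^+(Q_t(a_t,s_t),y_t)$.
>
> Return $\hat g=G\lim_tz_t$.

The potential depends on $y$ only through $|y|$, so step 1 is a one-dimensional concave maximization. Each iteration adds the EPG term and then multiplies the running sum by a nonnegative random factor with mean one.

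For a terminal reward and $t<T$, the potential is simply $P_t^+=B_{1-(t+1)/T}$. The factor is then small when $Q_t$ is near $1/2$, where large terms may still arrive. It is larger when the outcome is nearly decided.

**Theorem 8 (Hedged EPG Is Minimax).** *On every problem in the Gaussian class, the limit in Algorithm 1 exists almost surely and in $L^2$. Moreover, $\mathbb E\hat g=g$ and $\mathbb E|\hat g|^2\le\Lambda^2/(2\pi)$.*

**Proof.** Let $\mathcal H_t$ be the history up to and including $s_t$. By Lemma 7, $O_t$ is concave and differentiable, and it tends to $-\infty$ as $|y|\to\infty$. Hence $y_t$ exists, and it is $\mathcal H_t$-measurable by the measurable maximum theorem. The condition $\nabla O_t(y_t)=0$ reads

$$
\mathbb E[z_{t+1}\mid\mathcal H_t]=z_t+I_t(s_t)/G.\tag{6}
$$

Define

$$
U_t(v,z)=\max_y\{2\langle y,z\rangle+P_t(v,y)\},
$$

and define $U_t^+$ from $P_t^+$ in the same way. Lemma 7 gives $U_t(v,z)\ge|z|^2$ and $U_0(v,0)\le1$. Because $P_t^+$ is jointly concave, $U_t^+(\cdot,z)$ is concave.

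First consider the action, and abbreviate $Q=Q_t(a_t,s_t)$. By the choice of $z_{t+1}$, the maximum defining $U_t^+(Q,z_{t+1})$ is attained at $y_t$, whichever action was drawn. The third part of Lemma 7 then gives

$$
\mathbb E[U_t^+(Q,z_{t+1})\mid\mathcal H_t]=O_t(y_t)\le2\langle y_t,z_t\rangle+P_t(V_t(s_t),y_t)\le U_t(V_t(s_t),z_t).
$$

Next consider the transition. Given $\mathcal H_t$ and $a_t$, the vector $z_{t+1}$ is fixed and $X=c_tr_t+V_{t+1}(s_{t+1})$ has mean $Q$. By the second part of Lemma 7 and Jensen's inequality,

$$
\mathbb E[U_{t+1}(V_{t+1}(s_{t+1}),z_{t+1})\mid\mathcal H_t,a_t]\le\mathbb E[U_t^+(X,z_{t+1})\mid\mathcal H_t,a_t]\le U_t^+(Q,z_{t+1}).
$$

Thus $U_t(V_t(s_t),z_t)$ is a nonnegative supermartingale, and $\mathbb E|z_t|^2\le1$ for all $t$.

By (6), the process $Gz_t-\sum_{j<t}I_j(s_j)$ is a martingale starting at zero. It is bounded in $L^2$, so it converges almost surely and in $L^2$. The series $\sum_jI_j(s_j)$ converges boundedly and has mean $g$. All the claims follow. ∎

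This establishes (3) for the Gaussian class and completes the proof of Theorem 2.

## 5. Bounded Gradient Estimates

High-probability guarantees depend on the range of an estimator as well as its variance. In this respect EPG can be improved by an unbounded factor.

**Theorem 9 (Range of Unbiased Estimates).**

1. *For every $M<D/\sqrt{2\pi}$, there is a three-state Gaussian problem on which $|\hat g_{\rm EPG}|>M$ with positive probability.*
2. *On the general class, some unbiased estimator satisfies $|\hat g|\le\sqrt{C_0D/2}$ almost surely. No unbiased estimator has a uniform bound below $\Lambda/2$.*

For a terminal reward, the range falls from order $T$ to $\sqrt{T/2}$. Under discounting, it falls from order $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}/\sqrt2$.

**Proof.** For the first claim, use $\mathcal N(\theta,1)$ at $\theta=0$. In the initial state, an action with $|a|\le\varepsilon$ earns $1/2$ and leaves the state unchanged. An action $a>\varepsilon$ earns $1$ now and forever, and an action $a<-\varepsilon$ earns $0$ now and forever. In the initial state, $I_t=C_t\varphi_1(\varepsilon)$. The process stays there for any given number of steps with positive probability. The essential supremum of EPG is therefore $D\varphi_1(\varepsilon)$, and we let $\varepsilon\to0$.

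The lower bound in the second claim holds because $|g|$ can equal $\Lambda/2$. For the upper bound, set

$$
\beta=\sqrt{\frac D{2C_0}},\qquad R=\frac{\beta C_0}2+\frac D{4\beta}=\sqrt{\frac{C_0D}2},
$$

$$
K_t(v)=R-\frac1{4\beta}\sum_{j\ge t}C_j-\beta v\Big(1-\frac v{C_t}\Big),\qquad K_t^+=K_t+\frac{C_t}{4\beta}.
$$

If $C_t=0$, we set $K_t(0)=R$ and stop updating. Otherwise, writing $w=v/C_t\in[0,1]$, we have

$$
2K_t^+(v)\ge\beta C_t\big(w^2+(1-w)^2\big)>0.\tag{7}
$$

With $Q$ and $X$ as in the previous proof, start from $z_0=0$ and update

$$
z_{t+1}=\big(z_t+I_t(s_t)\big)\frac{L_t}{\mathbb E_aK_t^+(Q_t(a,s_t))},\qquad L_t=K_t^+(X)-\frac\beta{C_t}(X-Q)^2 .
$$

The quantity $L_t$ is affine in $X$ and equals $K_t^+(Q)$ at $X=Q$. The multiplier therefore has conditional mean one given $\mathcal H_t$.

We show by induction that $|z_t|\le K_t(V_t(s_t))$. This holds at $t=0$ because $K_0\ge\beta C_0/4$. If it holds at $t$, then the AM–GM inequality and (1) give

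$$
\mathbb E_aK_t^+(Q_t)=K_t(V_t)+\frac{C_t}{4\beta}+\frac\beta{C_t}\mathbb V_a[Q_t]\ge|z_t|+|I_t| .
$$

By (7), $\beta(X-Q)^2/C_t\le2K_t^+(X)$. Hence $|z_{t+1}|\le|L_t|\le K_t^+(X)$. Since $C_t=c_t+C_{t+1}$ and $w(1-w)$ is concave and nonnegative on $[0,1]$, we also have $K_t^+(X)\le K_{t+1}(V_{t+1}(s_{t+1}))$. This completes the induction.

Thus $|z_t|\le R$, and $z_t-\sum_{j<t}I_j(s_j)$ is a bounded martingale. The limit of $z_t$ is the required estimator. ∎

## 6. Related Work

We now compare our results with earlier analyses and identify the techniques we have borrowed.

### 6.1 Integration over Actions

Besides Ciosek and Whiteson (2020), estimators that integrate over actions are studied by Asadi et al. (2017), Petit et al. (2019), and Nauman and Cygan (2023). The last of these restates the claim that using more actions cannot increase variance at a fixed trajectory length. Proposition 1 shows that this guarantee, valid for a single summand, fails for their sum.

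The underlying phenomenon is known in Markov chain Monte Carlo, where conditioning each term of an average can increase its variance (Geyer, 1995; Delmas and Jourdain, 2009).

### 6.2 Control Variates

The closest work concerns control variates that account for dependence between time steps. Cheng et al. (2019) construct them from a critic. Huang and Jiang (2020) derive a Cramér–Rao bound for each tree-structured MDP and attain it when both $Q$ and $\nabla_\theta Q$ are exact. Zhao et al. (2026) show that an exact value function can be arbitrarily far from the best control variate, and they characterize the optimal correction.

These optimal corrections require conditional expectations of future gradient terms, which the critic does not supply. Algorithm 1 also adds a martingale control variate, but it computes it from $Q$ alone. Theorem 2 shows that, in the worst case, neither $\nabla_\theta Q$ nor the whole transition kernel would improve on it.

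### 6.3 Worst-Case Bounds

Variance bounds of order $(1-\gamma)^{-3}$ are known for critic-free estimators (Papini et al., 2022; Yuan et al., 2022). Ziemann et al. (2022) prove lower bounds for gradient estimation in linear systems. Cesani et al. (2026) and Paczolay et al. (2026) prove lower bounds on the sample complexity of policy optimization. To our knowledge, the exact minimax risk of estimation with a critic, and its dependence on whether the policy is Gaussian, have not been determined before.

### 6.4 Martingale Inequalities

Proving a sharp inequality by exhibiting a special function is the method of Burkholder (1984). The profile $i$ governs the maximal expected variation of a bounded martingale (Mertens and Zamir, 1977). Its use with Itô's formula follows stochastic proofs of Gaussian isoperimetry (Barthe and Maurey, 2000). The outer branch of (4) expresses this classical first-moment bound. The new ingredients are its jointly concave extension and the conversion of that extension into an estimator. The martingale with $|m_t|=\sqrt t$ in Section 3.2 is a discrete version of the parabolic martingale (see Protter and Sharpe, 1979).

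## 7. Conclusions

This paper determined how far the variance reduction of EPG can be taken. EPG can be arbitrarily worse than SPG on an individual problem. In the worst case, it is exactly optimal for general policies and within a factor $\pi/2$ of optimal for Gaussian policies, where hedged EPG closes the gap. Table 1 summarizes the results.

| Policy class | Minimax variance, one trajectory | Minimax squared error, $n$ trajectories | Optimal unbiased estimator |
|---|---|---|---|
| General | $\Lambda^2/4$ | $\Lambda^2/(4(1+\sqrt n)^2)$ | EPG |
| Gaussian | $\Lambda^2/(2\pi)$ | $\Lambda^2/(2\pi(1+\sqrt n)^2)$ | Hedged EPG |

*Table 1: Limits of policy gradient estimation with an exact critic.*

Our upper bounds assume an exact critic, and the extra integrals in Algorithm 1 will generally need numerical quadrature. We make no claim about empirical performance. We also leave open the exact worst-case variance of EPG itself on the Gaussian class. For a terminal reward with $T\to\infty$, its ratio to the optimum lies between $\pi-2$ and $\pi/2$.

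## Appendix A. Proof of Lemma 5

Write $x=x(v)$ and $i=i(v)$. On $(0,1)$, we have $i'=-\sqrt{2\pi}\,x$ and $i''=-2\pi/i$. The bounds $-u^2\le f\le1$ follow directly from (4). Since $f$ is even in $u$, we take $u\ge0$.

At $u=1$, both branches give $f=2i-1$ and $f_u=2i-2$. So $f$ is $C^1$ on $(0,1)\times\mathbb R$ and continuous on its closure, and $f_{vv}$ is continuous across $u=1$. For concavity, it therefore suffices to show that the Hessian of each branch is negative semidefinite.

**The outer branch.** For $u>1$,

$$
f_u=2i-2u,\qquad f_{uu}=-2,\qquad f_{uv}=-2\sqrt{2\pi}\,x,\qquad f_{vv}=-4\pi u/i .
$$

Hence $|f_u|\le2u$. The determinant of the Hessian is $8\pi(u-ix^2)/i$, which is positive because $ix^2\le2/e$. Also $f-\frac u2f_u=ui$, so (5) holds with equality.

**The inner branch.** For $u<1$, put $\eta=u^2$ and $\delta=1-\eta$, and define

$$
A_1=2-i+3i\eta,\qquad A_2=2-\delta-\tfrac12\delta^2,\qquad A_3=2+(1-2i)\delta .
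$$

Note that $A_1,A_2>0$. Differentiation gives

$$
f_u=-(1-i)u(2-i\delta),\qquad f_{uu}=-(1-i)A_1,\qquad f_{uv}=-\sqrt{2\pi}\,xuA_3,
$$

$$
-f_{vv}=\frac{2\pi}i\Big[2-\delta-\frac{\delta^2}4\big(1+2i(x^2-1)\big)\Big]\ge\frac{2\pi}iA_2 .
$$

The inequality uses $2i(x^2-1)\le4e^{-3/2}<1$. Again $|f_u|\le2u$. Next,

$$
f-\tfrac u2f_u=i\big[1-\tfrac14(1-i)\delta(2-\delta)\big]\ge i\big(1-\tfrac12\delta+\tfrac14\delta^2\big)>0 .
$$

Multiplying the last two bounds proves (5):

$$
\big(f-\tfrac u2f_u\big)(-f_{vv})\ge4\pi\big[(1-\tfrac12\delta)^2-\tfrac1{16}\delta^4\big]\ge4\pi(1-\delta).
$$

It remains to check the determinant. The inequality $x^2/4\le\sinh(x^2/4)$ is equivalent to $ix^2\le2\sqrt i\,(1-i)$. Therefore

$$
f_{uu}f_{vv}-f_{uv}^2\ge\frac{2\pi(1-i)}i\big(A_1A_2-2\sqrt i\,\eta A_3^2\big).
$$

Using $\eta+\delta=1$, write

$$
A_1=(2+2i)\eta+(2-i)\delta,\qquad A_2=2\eta^2+3\eta\delta+\tfrac12\delta^2,\qquad A_3=2\eta+(3-2i)\delta .
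$$

Expanding gives

$$
A_1A_2-2\sqrt i\,\eta A_3^2=4(1-\sqrt i)^2\eta^3+e_1\eta^2\delta+e_2\eta\delta^2+(1-\tfrac i2)\delta^3,
$$

where $e_1=10+4i-8\sqrt i\,(3-2i)$ and $e_2=7-2i-2\sqrt i\,(3-2i)^2$. Since $30\sqrt i\le9+25i$,

$$
15e_1\ge42-168i+200i^2=42(1-2i)^2+32i^2,
$$

$$
15e_2\ge24-147i+264i^2-100i^3=(1-i)(10i-4)^2+(84i^2-51i+8).
$$

The last quadratic has discriminant $-87$, so it is positive. All four coefficients are therefore nonnegative, and so is the determinant. ∎
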